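# Finding the Targets to Remove: A Short Proof for Optimal Payoff Design in Security Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the Stackelberg security games of Shi, Tang, Tran-Thanh, Singh and Fang, in which the defender may alter the attacker's payoffs before allocating her resources. Our main subject is their exact $O(n^3)$ algorithm for $n$ targets under an $L^0$ budget, where a limited number of penalties may be changed and a penalty of $-\infty$ removes a target. We give a short, elementary proof of this result, with the bound improved to $O(n^2\log n)$ arithmetic operations. For an $L^1$ budget with unit weights that does not exceed the magnitude of any attacker payoff, we also give short proofs of (i) their two-target theorem and (ii) their additive approximation scheme, after a necessary one-point correction to its search grid.

## 1 Introduction

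In a security game, a defender spreads limited resources over targets, and an attacker observes the allocation and strikes. Often the defender can also change what an attack is worth, for instance by raising the fine for poaching in a protected zone. Shi et al. [2018] studied how to choose the payoffs and the allocation together under a budget on the changes.

Their most involved exact result is Theorem 6, which solves the $L^0$ problem in $O(n^3)$ time. We take this as the main theorem to be reproved. Its proof enumerates supersets of the attack set, writes the coverage of the attacked target as a quotient, and maximizes that quotient with an algorithm for subsets of maximum weighted average. It must then check that the maximizer is a valid strategy, and treat fully covered targets by a separate procedure.

These steps can all be avoided by fixing the attacker's utility first. Each target then demands a known amount of coverage, and the defender removes the targets that demand the most. Our results are as follows.

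**$L^0$-norm case.** We find an optimal strategy in $O(n^2\log n)$ operations (Theorem 3), in the same model and for any budget and number of resources. The proof consists of a feasibility test and a binary search. Ties and full coverage need no special treatment. The only outside tools are sorting and selection, and sorting alone suffices for the $O(n^3)$ bound. The same search recovers the known $O(n^2\log n)$ bound for weighted $L^\infty$ budgets.

**$L^1$-norm case.** Suppose the weights are one and the budget is at most the magnitude of every attacker payoff. A single transfer of budget shows that two manipulated targets suffice (Theorem 1). We deduce the approximation scheme with half the stated error, provided its grid contains the full budget (Theorem 2). An example shows that this proviso is needed, and that the guarantee stated by Shi et al. for general atomic manipulation can fail. We give no algorithm for general $L^1$ budgets.

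## 2 Preliminaries and Related Work

There are $n$ targets and $r\ge 0$ identical resources. The defender chooses a coverage vector $c\in[0,1]^n$ with $\sum_j c_j\le r$, and the attacker attacks one target. At target $j$ the attacker has reward $R_j\ge0$ and penalty $P_j\le0$, and the defender has reward $R^d_j\ge 0$ and penalty $P^d_j\le 0$. Write $D_j=R_j-P_j$ and $\Delta_j=R^d_j-P^d_j$.

The defender may replace the attacker's payoffs by $\bar R_j\ge 0\ge\bar P_j$, subject to a budget. Attacking $j$ then gives the attacker
$$U_j=(1-c_j)\bar R_j+c_j\bar P_j .$$
We use the Strong Stackelberg Equilibrium, so ties favor the defender. A *solution* is therefore a manipulation within budget, a coverage vector, and an *attack target* $t$ that maximizes $U_t$. The defender seeks a solution of the largest value $P^d_t+c_t\Delta_t$. For fixed $t$, it suffices to maximize $c_t$. Running times count arithmetic operations and comparisons.

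The ingredients of our proofs have a history. Solving one subproblem per attack target is due to Conitzer and Sandholm [2006], whose linear programs solve a game with fixed payoffs in polynomial time. The coverage needed to hold a target to a given attacker utility underlies ORIGAMI [Kiekintveld et al., 2009] and later fast algorithms [Lerma et al., 2011; Kiekintveld et al., 2013]. Searching among the parameter values at which comparisons change is the idea of parametric search [Megiddo, 1979].

Closest to our $L^0$ argument is the work of Eppstein and Hirschberg [1997], whose algorithm Shi et al. use as a subroutine. They recast the weighted average problem as selection among linear functions of a parameter. We apply that viewpoint directly to the game. Our functions include the constraints $0\le c_j\le 1$, which removes the need for attack sets and validity checks, and one list of breakpoints serves all subproblems.

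Property 1, the $L^\infty$ reduction, Algorithm 1 (apart from its endpoint), and the ideas of moving budget to the attack target and of rounding come from Shi et al. We prove everything we use from their paper. Clanin and Bhattacharya [2022] extend payoff design to attackers with several resources. We know of no other proof of the $L^0$ theorem.

## 3 Payoff Design with a Limited $L^1$-norm Budget

This section is independent of the proof of the main theorem in Section 4. Let $\epsilon=\bar R-R$ and $\delta=\bar P-P$, and call $s_j=|\epsilon_j|+|\delta_j|$ the *spending* on $j$. Throughout the section, $n\ge2$ and the constraint is
$$\sum_j s_j\le B,\qquad\text{where } 0<B\le\min_j\{R_j,|P_j|\}. \tag{1}$$
Every manipulation within this budget satisfies $\bar R\ge0\ge\bar P$. An optimal solution exists by compactness.

### 3.1 Two Targets Suffice

**Theorem 1.** *Under (1), some optimal solution manipulates at most one target besides the attack target.*

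*Proof.* Take an optimal solution with attack target $t$. We may assume $n\ge3$. Let $\sigma$ be the second largest of the numbers $s_j$, $j\ne t$, counted with multiplicity. For every $j\ne t$, scale $(\epsilon_j,\delta_j)$ toward zero so that $s_j$ drops by $\min\{s_j,\sigma\}$. At most one of these targets remains manipulated, no $U_j$ rises by more than $\sigma$, and at least $2\sigma$ of the budget is freed.

Now add $\sigma$ to both $\bar R_t$ and $\bar P_t$. This costs at most $2\sigma$ and raises $U_t$ by exactly $\sigma$. So $t$ is still a best response under the same coverage. ∎

### 3.2 The Approximation Scheme

**Algorithm 1** (tolerance $\eta>0$).

1. Let $G$ consist of $B$ and the multiples of $\eta$ in $[0,B]$.
2. For every ordered pair of distinct targets $(t,j)$ and every $s\in G$, form the four games in which one payoff of $t$ is raised by $s$ and one payoff of $j$ is lowered by $B-s$.
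3. Solve these fixed-payoff games and return the best solution.

**Theorem 2.** *Under (1), Algorithm 1 is within an additive $\eta\max_i\Delta_i/R_i$ of the optimum.*

*Proof.* Take an optimal solution that manipulates only its attack target $t$ and a target $j$, and let $s^*$ be the spending on $t$. Use all of $s^*$ to raise whichever payoff has the larger coefficient in $U_t$. Use all of $B-s^*$ to lower whichever has the larger coefficient in $U_j$. This neither lowers $U_t$ nor raises $U_j$, so the solution stays optimal. We move it onto the grid while keeping $t$ a best response and losing at most $\eta/R_t$ from $c_t$.

If $c_t\ge\eta/R_t$, round $s^*$ down to $G$ and pass the difference to $j$. Then $U_t$ falls by at most $\eta$ and no other utility rises. Since $\bar R_t-\bar P_t\ge R_t$, decreasing $c_t$ by $\eta/R_t$ makes up the fall.

If $c_t<\eta/R_t$, set $c_t=0$ and spend all of $B$ on the reward of $t$. Then $U_t$ goes from at most $R_t+s^*$ to $R_t+B$, while $U_j$ rises by at most $B-s^*$. The other utilities are unchanged. ∎

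For $0<\alpha\le1$, the choice $\eta=\alpha B$ gives error at most $\alpha\max_i\Delta_i$ and requires solving $O(n^2/\alpha)$ games.

**Why the endpoint is needed.** The grid of Shi et al. can omit $B$. Their proofs of Theorems 2 and 4 also decrease $c_t$ without checking that it stays nonnegative. Consider $r=1$, $B=1/2$ and
$$R=(12,12,5),\quad P=(-1,-1,-1),\quad R^d=(0,0,1),\quad P^d=(-12,-12,0).$$
Raising $R_3$ to $11/2$ and playing $c=(1/2,1/2,0)$ gives value $0$.

With step size $1$, their grid contains only $s=0$, and their atomic problem can afford no change at all. In both cases no payoff is raised, so
$$U_1+U_2\ge 24-13-\tfrac12=\tfrac{21}{2},\qquad U_3\le5.$$
The attack target is thus $t\in\{1,2\}$, with $12-13c_t\ge U_t\ge 21/4$. Hence $c_t\le27/52$ and the value is below $-5$. Both of their theorems promise an error of at most $\max_i 2\Delta_i/R_i=2$, so both fail as stated. Their Theorem 6 is unaffected.

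## 4 Payoff Design with Budgets in Other Forms

### 4.1 $L^0$-norm Budget

Here the rewards are fixed, and the defender may change at most $B$ penalties to arbitrary values in $[-\infty,0]$, where $B\ge0$ is an integer. As in Shi et al., a target with penalty $-\infty$ is *removed*: it needs no coverage and is never attacked.

For a target $t$, define the subproblem $Q(t,p,k)$: give $t$ the penalty $p$, remove at most $k$ other targets, and maximize $c_t$ subject to $t$ being a best response.

**Property 1.** *It suffices to solve, for every $t$, the subproblem $Q(t,P_t,B)$ and, if $B\ge1$, the subproblem $Q(t,0,B-1)$.*

*Proof.* These subproblems respect the budget. Conversely, take any solution, with attack target $t$. Remove every other target whose penalty was changed. If the penalty of $t$ was changed, raise it to $0$. Then $t$ is still a best response and $c_t$ is the same. ∎

Define the *demand* of $j$ at level $u$ to be the least coverage that holds the attacker's utility at the unmanipulated target $j$ to at most $u$. It is $\infty$ if no coverage in $[0,1]$ does so. Explicitly,
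$$q_j(u)=\begin{cases}0,& u\ge R_j,\\ (R_j-u)/D_j,& P_j\le u<R_j,\\ \infty,& u<P_j.\end{cases} \tag{2}$$

Fix a subproblem $Q(t,p,k)$. At least $m=\max\{0,n-1-k\}$ targets other than $t$ must be kept. Let $S(u)$ be the sum of the $m$ smallest demands $q_j(u)$ with $j\ne t$. Then $c_t\in[0,1]$ is feasible if and only if
$$c_t+S(u)\le r,\qquad\text{where } u=R_t-c_t(R_t-p). \tag{3}$$
Indeed, $u$ is the attacker's utility at $t$, so every other kept target needs coverage at least its demand. Conversely, if (3) holds, keep the $m$ other targets of smallest demand, give each exactly its demand, and remove the rest.

To solve (3) exactly, let $L$ be the sorted list of the distinct numbers among

- $0$ and all the payoffs $R_j,P_j$;
- the solutions $u$ of $(R_i-u)/D_i=(R_j-u)/D_j$, for all pairs with $D_i,D_j>0$ and $D_i\neq D_j$.

The list has $O(n^2)$ entries and does not depend on the subproblem.

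**Lemma 1.** *If $a<b$ are consecutive in $L$, then $S$ is affine or identically $\infty$ on $[a,b)$.*

*Proof.* On $[a,b)$ each demand is given by a single line of (2). The middle line takes values in $(0,1]$, and two different functions of that form can meet only at a point of $L$. So no two demands cross in $(a,b)$. By continuity of the finite demands, one ordering sorts them all throughout $[a,b)$. There $S$ is the sum of a fixed set of $m$ functions, each affine or identically $\infty$. ∎

**Lemma 2.** *Given $L$, each subproblem can be solved, or found infeasible, in $O(n\log n)$ time.*

*Proof.* One evaluation of $S$ takes $O(n)$ time, since the $m$ smallest of at most $n$ numbers can be found in linear time [Blum et al., 1973]. If $R_t=p$, then $u=p$ in (3), and the answer is $c_t=\min\{1,r-S(p)\}$, with infeasibility if this is negative. Otherwise, by (3), we want the least $u\in[p,R_t]$ with
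$$F(u):=\frac{R_t-u}{R_t-p}+S(u)\le r .$$
The function $F$ is nonincreasing, and both $p$ and $R_t$ belong to $L$.

If $F(R_t)>r$, the subproblem is infeasible. Otherwise, binary search finds the first $b\in L\cap[p,R_t]$ with $F(b)\le r$, using $O(\log n)$ evaluations. If $b=p$, we are done. If not, let $a$ be the predecessor of $b$ in $L$. Then $F(a)>r$, and Lemma 1 leaves two possibilities.

- If $F=\infty$ on $[a,b)$, the answer is $u=b$.
- Otherwise $F$ agrees on $[a,b)$ with an affine function of negative slope, determined by $F(a)$ and $F((a+b)/2)$. If that function equals $r$ at $z$, the answer is $u=\min\{z,b\}$.

Finally, $c_t=(R_t-u)/(R_t-p)$. The removed targets and the remaining coverage are as described after (3). ∎

**Algorithm 2.**

1. Build and sort $L$.
2. Solve each subproblem of Property 1 by Lemma 2.
3. Return the solution with the largest value $P^d_t+c_t\Delta_t$.

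**Theorem 3 (main theorem).** *Under an $L^0$-norm budget on the penalties, an optimal defender strategy can be found in $O(n^2\log n)$ time, and hence in $O(n^3)$ time.*

*Proof.* Some solution exists: change nothing and cover nothing. Algorithm 2 therefore returns an optimal one, by Property 1 and Lemma 2. Step 1 takes $O(n^2\log n)$ time, and there are at most $2n$ subproblems, each taking $O(n\log n)$ time. ∎

If $S$ is evaluated by sorting instead of selection, the total is $O(n^2\log^2 n)$, still within the bound of Shi et al.

### 4.2 Weighted $L^\infty$-norm Budget

This budget confines each attacker payoff to its own bounded closed interval, with rewards nonnegative and penalties nonpositive.

**Corollary 1.** *Under a weighted $L^\infty$-norm budget, an optimal defender strategy can be found in $O(n^2\log n)$ time.*

*Proof.* An attack target $t$ stays a best response when its payoffs move to their upper limits and all other payoffs move to their lower limits. So there are $n$ subproblems with fixed payoffs. Compute the demands and $L$ from the lower limits, and insert the $2n$ upper limits into $L$. Lemma 1 still holds. The proof of Lemma 2 then applies to each $t$, with $k=0$ and with the upper limits of $t$ in place of $R_t$ and $p$. ∎

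## References

[Blum et al., 1973] M. Blum, R. W. Floyd, V. Pratt, R. L. Rivest, and R. E. Tarjan. Time bounds for selection. *Journal of Computer and System Sciences*, 7(4):448–461, 1973.

[Clanin and Bhattacharya, 2022] J. Clanin and S. Bhattacharya. Additive security games: Structure and optimization. arXiv:2208.02298, 2022.

[Conitzer and Sandholm, 2006] V. Conitzer and T. Sandholm. Computing the optimal strategy to commit to. In *EC*, 2006.

[Eppstein and Hirschberg, 1997] D. Eppstein and D. S. Hirschberg. Choosing subsets with maximum weighted average. *Journal of Algorithms*, 24:177–193, 1997.

[Kiekintveld et al., 2009] C. Kiekintveld, M. Jain, J. Tsai, J. Pita, F. Ordóñez, and M. Tambe. Computing optimal randomized resource allocations for massive security games. In *AAMAS*, 2009.

[Kiekintveld et al., 2013] C. Kiekintveld, T. Islam, and V. Kreinovich. Security games with interval uncertainty. In *AAMAS*, 2013.

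[Lerma et al., 2011] O. Lerma, V. Kreinovich, and C. Kiekintveld. Linear-time resource allocation in security games with identical fully protective resources. In *AAAI Workshop on Applied Adversarial Reasoning and Risk Modeling*, 2011.

[Megiddo, 1979] N. Megiddo. Combinatorial optimization with rational objective functions. *Mathematics of Operations Research*, 4(4):414–424, 1979.

[Shi et al., 2018] Z. R. Shi, Z. Tang, L. Tran-Thanh, R. Singh, and F. Fang. Designing the game to play: Optimizing payoff structure in security games. In *IJCAI*, pages 512–518, 2018. Full version: arXiv:1805.01987.
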